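# Deterministic ADVI with Interacting Local Parameters: When Logarithmically Many Draws Suffice, and How Many Are Needed Otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic automatic differentiation variational inference (DADVI) fits a mean-field normal approximation by minimizing a Monte Carlo objective built from $N$ fixed draws. Giordano, Ingram and Broderick gave conditions under which $N=O(\log P)$ suffices when $P$ local parameters are conditionally independent given a few global ones. We allow the local parameters to interact along a graph. Suppose that balls of radius $r$ contain $O(b^r)$ vertices and that the local variational Hessian has condition number at most $\kappa$. For smooth models with a strict variational optimum, we show that the worst-case number of draws needed to estimate every mean and log standard deviation to accuracy $\delta$ is of order

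$$
\frac{\log P}{\delta^2}+\frac{P^{\alpha}}{\delta},
\qquad
\alpha=\frac12-\log_b\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
$$

whenever $\alpha\ne0$. The upper and lower bounds match up to constants. Logarithmically many draws therefore suffice on chains, lattices, and all other graphs with $\alpha<0$, while polynomially many can be necessary when $\alpha>0$. The upper bound does not assume log-concavity, a bounded domain, or a uniform law of large numbers.

## 1 Introduction

Automatic differentiation variational inference approximates a posterior by minimizing an objective that contains an intractable expectation (Kucukelbir et al., 2017). DADVI, proposed by Giordano, Ingram and Broderick (2024), replaces this expectation with an average over $N$ draws that stay fixed during optimization. Each step then costs $N$ model evaluations. The method is thus attractive in high dimensions only if $N$ can be kept small.

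The main theorem of Giordano et al. (2024, Section 4.2) addresses this question for models with a few global parameters and $P$ local ones. Under a uniform law of large numbers and a quadratic growth condition, it states that $N=O(\log P)$ draws estimate all the variational parameters simultaneously. However, no two local parameters may appear in the same factor of the model. This excludes autoregressive and spatial random effects, and the authors note that their high-dimensional experiments, which include a time series, are not evidently covered by their theory. In addition, accuracy $\delta$ requires their uniform law at a tolerance of order $\delta^2$, which at the usual rate costs $\delta^{-4}\log P$ draws.

We extend the logarithmic guarantee to local parameters that interact along a graph, and we determine how far it can be extended. For smooth models, $O(\delta^{-2}\log P)$ draws suffice whenever the growth rate $b$ of the graph and the condition number $\kappa$ satisfy

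$$
b\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2<1.
$$

This rate is optimal in both $P$ and $\delta$. It applies to every graph family of subexponential growth, for any fixed $\kappa$, and it sharpens the dependence on $\delta$ even when the graph has no edges.

When the inequality is strictly reversed, the logarithmic guarantee fails, even for strongly log-concave posteriors on trees of bounded degree. Fitting a local parameter to $N$ draws can leave a bias of order $1/N$, and a rapidly branching graph can accumulate many such biases at one vertex. We show that the worst possible amplification is of order $P^\alpha$ exactly.

Section 2 describes the models. Section 3.1 gives the upper bound, and Section 3.2 gives the matching lower bound. Section 3.3 shows that, on graphs of subexponential growth, smoothness can be replaced by the uniform law that Giordano et al. assume. We discuss related work in Section 4. The appendices contain the full proofs of the two theorems.

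## 2 Setup

Let $\theta=(\gamma,\lambda^1,\dots,\lambda^P)$, where $P\ge2$, $\gamma\in\mathbb R^{d_\gamma}$ is global, and each $\lambda^p\in\mathbb R^{d_\lambda}$ is local. We allow $d_\gamma=0$. Let $G$ be a graph on $\{1,\dots,P\}$, let $B_r(p)$ be its ball of radius $r$ about $p$, and let $\mathcal A$ be its set of nonempty cliques. For a vector $x$ partitioned like $\theta$, write $x^a=(x^\gamma,(x^p)_{p\in a})$. We consider models of the form

$$
U(\theta):=-\log p(\theta,y)=\sum_{a\in\mathcal A}U_a(\theta^a).
$$

The prior for $\gamma$ can be divided among the singleton factors. When $G$ has no edges, this is the global–local structure of Giordano et al.

The variational parameter $\eta=(\mu,\sigma)$ consists of means and standard deviations. Put $\theta(\eta,z)=\mu+\sigma\odot z$, where $\odot$ is the entrywise product. For independent standard normal vectors $z$ and $Z=(z_1,\dots,z_N)$, the exact and DADVI objectives are

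$$
\mathcal L(\eta)=\mathbb E\,U(\theta(\eta,z))-\sum_i\log\sigma_i,
\qquad
\hat{\mathcal L}(\eta\mid Z)=\frac1N\sum_{n=1}^NU(\theta(\eta,z_n))-\sum_i\log\sigma_i .
$$

Their minimizers over a domain $\Omega$ are denoted $\eta^*$ and $\hat\eta$. The domain is a product of intervals, and may be the whole set $\{\sigma>0\}$. We measure error by

$$
\operatorname{err}(\eta)=\max_i\max\big\{|\mu_i-\mu_i^*|,\ |\log\sigma_i-\log\sigma_i^*|\big\},
$$

where $i$ ranges over all global and local coordinates. Up to constants, $\operatorname{err}^2$ is the criterion used by Giordano et al.

We write $|\cdot|$ for the Euclidean norm and define the weighted norms

$$
\|x\|_k=\Big(P|x^\gamma|^k+\sum_p|x^p|^k\Big)^{1/k},
\qquad
\|x\|_\infty=\max\{|x^\gamma|,\max_p|x^p|\}.
$$

The weight $P$ reflects the number of factors in which $\gamma$ appears.

## 3 Interacting local variables in high dimensions

Throughout, the block dimensions and the constants in our assumptions stay fixed as $P$ grows.

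### 3.1 A sufficient number of draws

We first bound the DADVI error in terms of the graph and the conditioning of the objective. Our first two assumptions concern the model itself.

**Assumption 1 (The graph grows at most exponentially).** For some $M\ge1$ and $b>1$, we have $|B_r(p)|\le Mb^r$ for all $p$ and $r\ge0$.

**Assumption 2 (The factors are smooth).** Each Hessian $\nabla^2U_a$ is bounded by $\beta$ and is $\beta$-Lipschitz, in operator norm.

The next assumption corresponds to the quadratic growth condition of Giordano et al.

**Assumption 3 (The optimum is interior and well separated).** For some $c_0>0$, the domain $\Omega$ contains $\{\operatorname{err}\le c_0\}$, and

$$
\mathcal L(\eta)-\mathcal L(\eta^*)\ge c_0\|\eta-\eta^*\|_2^2\qquad\text{for all }\eta\in\Omega. \tag{1}
$$

We impose (1) in $\sigma$, whereas Giordano et al. use $\log\sigma$. In smooth models, the curvature of $\mathcal L$ at $\eta^*$ in a global log standard deviation is of order one, so growth of order $P$ cannot hold in that coordinate. Our conclusion nevertheless controls every log standard deviation.

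**Example 1.** Let $y_p=x_p^\top\gamma+\lambda^p+\text{noise}$, with $\gamma\sim\mathcal N(0,I)$ and $\lambda\sim\mathcal N(0,Q^{-1})$. Suppose that:

- the off-diagonal entries of $Q$ are supported on $G$, and $cI\preceq Q\preceq CI$;
- the covariates are bounded, and $P^{-1}\sum_px_px_p^\top\succeq cI$;
- the negative log density of the noise has a Lipschitz second derivative with values in $[c,C]$.

Then $v^\top\nabla^2U\,v\ge c'\|v\|_2^2$. Since $\mathbb E\|\theta(h,z)\|_2^2=\|h\|_2^2$, the objective $\mathcal L$ is strongly convex in $\|\cdot\|_2$. Assumptions 2 and 3 hold on the unrestricted domain.

Convexity is convenient in this example, but Assumption 3 only compares $\mathcal L$ with its value at one point.

Let $H=\nabla^2\mathcal L(\eta^*)$, and let $H_{\lambda\lambda}$ be its submatrix for the local variational parameters.

**Assumption 4 (The local Hessian is well conditioned).** After symmetric rescaling to unit diagonal, $H_{\lambda\lambda}$ has condition number at most $\kappa$, where $\kappa>1$.

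Assumptions 1–3 already imply Assumption 4 for some $\kappa$ that depends only on $d_\gamma,d_\lambda,\beta,c_0$ and the maximum degree; see (4) and (5) below. We name $\kappa$ in order to define

$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\qquad
\alpha=\frac12+\frac{\log q}{\log b}. \tag{2}
$$

Note that $\alpha<1/2$, and that $\alpha<0$ exactly when $bq^2<1$.

**Theorem 1.** *Let Assumptions 1–4 hold with $\alpha\neq0$, and let $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $d_\gamma,d_\lambda,M,b,\beta,c_0,\kappa,\varepsilon$, with the following property. If $\delta\in(0,1]$ and*

$$
N\ge C\left(\frac{\log P}{\delta^2}+\frac{P^\alpha}{\delta}\right),
$$

*then, with probability at least $1-\varepsilon$, the DADVI objective has a unique global minimizer $\hat\eta$ on $\Omega$, and $\operatorname{err}(\hat\eta)\le\delta$.*

*Proof sketch.* We first freeze the global standard deviations at their exact optimal values. The inverse Hessian in the remaining variables is bounded in $\|\cdot\|_k$ whenever $1/k>\alpha$. If $\alpha<0$, we take $k=\infty$ and find a nearby stationary point by contraction. If $\alpha>0$, we first take two Newton-type steps, of sizes $\sqrt{\log P/N}$ and $P^\alpha/N$, and then contract with a finite $k$. Exchangeability of the draws shows that unfreezing the global standard deviations changes little. Finally, a coupling transfers (1) to the DADVI objective on all of $\Omega$, which rules out distant minimizers. Appendix A gives the full proof. ∎

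We say that a family of graphs has *subexponential growth* if $|B_r(p)|\le v(r)$ throughout the family, for a nondecreasing function $v$ with $v(r)^{1/r}\to1$. Examples include edgeless graphs, autoregressions of fixed order, and lattices of fixed dimension.

**Corollary 2.** *Under Assumptions 2 and 3, on a family of subexponential growth, $N\ge C\delta^{-2}\log P$ suffices for the conclusion of Theorem 1.*

*Proof.* Degrees are bounded by $v(1)$, so Assumption 4 holds with a fixed $\kappa$. Choose $1<b<q^{-2}$ and $M=\sup_rv(r)b^{-r}$. Then $\alpha<0$, and Theorem 1 applies. ∎

### 3.2 DADVI can need polynomially many draws

We next show that neither term in Theorem 1 can be improved, for any $b$ and $\kappa$.

**Theorem 3.** *Fix $b>1$ and $\kappa>1$. There are positive constants $M,\beta,c_0,c,P_0$ such that, for each $P\ge P_0$, some strongly log-concave model on a forest satisfies Assumptions 1–4 on the unrestricted domain and has the following property. For every $\delta\in(0,1/2]$,*

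$$
2\le N\le c\left(\frac{\log P}{\delta^2}+\frac{P^\alpha}{\delta}\right)
\quad\Longrightarrow\quad
\mathbb P\big(\operatorname{err}(\hat\eta)\le\delta\big)\le\frac14 .
$$

*The model has $d_\lambda=1$ and $d_\gamma=0$.*

*Proof sketch.* Independent normal coordinates force the first term. For the second, take a Gaussian tree of depth $R\approx\log_bP$ and attach a slightly non-Gaussian variable to each leaf. Each attached variable contributes a bias of order $1/N$, and these biases have the same sign. Their combined effect on the root is of order $q^Rb^{R/2}/N\asymp P^\alpha/N$. Appendix B gives the full proof. ∎

For example, when $b=2$, the worst-case number of draws changes from logarithmic to polynomial at $\kappa=(1+\sqrt2)^4\approx34$.

**Remark 1.** At $\alpha=0$, we may apply Theorem 1 with any larger $b$. This gives the upper bound with $P^{\alpha'}$ in place of $P^\alpha$, for every $\alpha'>0$. We do not determine the exact order on this boundary.

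### 3.3 Models without smooth factors

Assumption 2 is not among the hypotheses of Giordano et al. We now show that, on slowly growing graphs, their uniform law can take its place.

In this subsection, $\eta$ may be expressed in either $\sigma$ or $\log\sigma$. Write $\mathcal L=\sum_aF_a(\eta^a)$ and $\hat{\mathcal L}=\sum_a\hat F_a(\eta^a)$, with the entropy divided among the factors.

**Proposition 4.** *Consider a family of graphs of subexponential growth. Suppose that (1) and the following conditions hold, uniformly in $P$ and $a$.*

1. *For each $\delta'>0$, there are $C_1,C_2,N_1>0$ such that $\mathbb P(\sup|\hat F_a-F_a|>\delta')\le C_1e^{-C_2N}$ for $N\ge N_1$.*
2. *The $F_a$ have a common modulus of continuity in $\eta^\gamma$.*
3. *The local domains have diameter at most $\beta$, and $\mathcal L(\eta)-\mathcal L(\eta^*)\le\beta\|\eta-\eta^*\|_2^2$ whenever $\eta^\gamma=\eta^{*\gamma}$.*

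*Then, for fixed $\delta,\varepsilon>0$, there is $N_0=O(\log P)$ such that, for $N\ge N_0$, every DADVI minimizer satisfies $\|\hat\eta-\eta^*\|_\infty\le\delta$ with probability at least $1-\varepsilon$. Condition 3 is unnecessary if $G$ has no edges.*

*Proof.* By a union bound, $O(\log P)$ draws ensure that $\sup|\hat F_a-F_a|\le\delta'$ for all $a$, with probability at least $1-\varepsilon$. On this event, (1) gives

$$
c_0P|\hat\eta^\gamma-\eta^{*\gamma}|^2\le2|\mathcal A|\delta'\le CP\delta'.
$$

Condition 2 then gives $|\hat F_a(\hat\eta^\gamma,\cdot)-F_a(\eta^{*\gamma},\cdot)|\le\delta''$, where $\delta''\to0$ as $\delta'\to0$, uniformly in $P$.

For a vertex set $S$, let $\Phi(S)$ be the value of $\mathcal L-\mathcal L(\eta^*)$ at the point that equals $\hat\eta$ on the blocks in $S$ and $\eta^*$ elsewhere. Fix $p$ and $r$. Put $I=B_r(p)$ and $S=B_{r+1}(p)\setminus I$, and let $O$ contain the remaining vertices. No clique meets both $I$ and $O$, so

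$$
\Phi(I\cup S)-\Phi(S)=\Phi(I\cup S\cup O)-\Phi(S\cup O)\le C\delta''|I|.
$$

The inequality holds because resetting $\hat\eta$ to $\eta^*$ on $I$ cannot decrease $\hat{\mathcal L}$ and changes at most $C|I|$ factors.

Let $E_r=\sum_{p'\in B_r(p)}|\hat\eta^{p'}-\eta^{*p'}|^2$. By (1) and condition 3,

$$
c_0E_r\le\beta(E_{r+1}-E_r)+C\delta''v(r).
$$

Iterating, with $\vartheta=\beta/(\beta+c_0)<1$, gives $E_0\le(\beta^2\vartheta^R+C\delta'')v(R)$. Choose $R$ large and then $\delta'$ small, both independently of $P$. If $G$ has no edges, then $S$ is empty and $c_0E_0\le C\delta''$ directly. ∎

For edgeless graphs, Proposition 4 is the theorem of Giordano et al. with condition 2 added. Their proof treats $\hat\eta^p$ as optimal for its local sample objective at $\eta^{*\gamma}$, whereas it is optimal at $\hat\eta^\gamma$. Condition 2 supplies the step between these two points.

## 4 Related work

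The closest result is the global–local theorem of Giordano et al. (2024), from which we take the problem, the error criterion, and the form of (1). Burroni et al. (2024) developed fixed-draw variational inference concurrently, using increasing sample sizes. Classical bounds for sample average approximation grow linearly with dimension (Shapiro et al., 2021, Chapter 5). Liu and Tong (2024) remove the metric entropy factor for convex problems. Applied here in the Euclidean norm, their bounds still involve a total gradient variance of order $P$. Ko et al. (2024) and Kim et al. (2025) obtain favorable dimension dependence for stochastic gradient methods, which use fresh draws at each step.

Graph growth conditions also appear in the sampling literature. Chen et al. (2024) bound the marginal bias of Langevin Monte Carlo on sparse graphs, and Cui et al. (2024) compare marginals of graphical models. Lacker and Zhou (2025) allow sufficiently slow exponential growth. These papers do not consider minimizers of a sampled objective.

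Several of our tools are borrowed. The Chebyshev approach to sparse inverses, including the rate $q$, is due to Demko et al. (1984). Shin et al. (2022) prove related sensitivity bounds for nonlinear programs. The connection between subexponential growth and $\ell^k$ invertibility is well established; see Bauer et al. (2013). Ravikumar et al. (2011) use a sup-norm fixed point argument to analyze an estimator. The iteration in Proposition 4 is a discrete form of hole filling (Widman, 1971). The bias in Theorem 3 is of the incidental-parameter type (Neyman and Scott, 1948), and the boundary $bq^2=1$ has the same form as the threshold of Kesten and Stigum (1966).

## 5 Conclusion

The logarithmic guarantee for DADVI does not require conditional independence. In smooth models with a well-separated optimum, it holds when $bq^2<1$ and can fail when $bq^2>1$. On both sides of this boundary, we have determined the worst-case number of draws up to constants.

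Our results concern the global minimizer rather than a particular optimization routine, and they measure errors in means on an absolute scale. Sharp rates remain to be found on the boundary, for local parameters of unbounded degree, and for factors with unbounded curvature, such as Poisson likelihoods with a log link.

## Appendix A. Proof of Theorem 1

Constants $c,C>0$ may change from line to line and depend only on the quantities listed in the theorem. "With high probability" means outside an event of probability at most $\varepsilon/10$; we exclude fewer than ten such events. Put

$$
\Delta=\sqrt{\frac{\log P}{N}}+\frac{P^\alpha}{N}.
$$

It suffices to prove existence, uniqueness, and $\operatorname{err}(\hat\eta)\le C\Delta$ whenever $\Delta$ is below a sufficiently small constant.

### A.1 Preliminary bounds

Let $\Lambda$ be the diagonal matrix with entries $P$ on global coordinates and $1$ on local coordinates. Degrees are bounded, so cliques have bounded size, each vertex lies in boundedly many cliques, and $|\mathcal A|\le CP$. Hence, for $2\le k\le\infty$ and vectors $y_a$ supported on the coordinates of factor $a$,

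$$
\Big(\sum_a|x^a|^k\Big)^{1/k}\le C\|x\|_k,
\qquad
\Big\|\Lambda^{-1}\sum_ay_a\Big\|_k\le C\Big(\sum_a|y_a|^k\Big)^{1/k}. \tag{3}
$$

For the global block, the second bound follows from Jensen's inequality. Assumptions 2 and 3 give

$$
|v^\top\nabla^2U\,v'|\le C\|v\|_2\|v'\|_2,
\qquad
h^\top Hh\ge2c_0\|h\|_2^2. \tag{4}
$$

Write $\theta^*=\theta(\eta^*,z)$. Stationarity and Gaussian integration by parts give $\mathbb E\,\partial_iU(\theta^*)=0$ and $(\sigma_i^*)^{-2}=\mathbb E\,\partial_i^2U(\theta^*)=H_{\mu_i\mu_i}$. Therefore

$$
\sigma_i^*\asymp1\ \text{ for local }i,
\qquad
\sigma_i^*\asymp P^{-1/2}\ \text{ for global }i. \tag{5}
$$

If $\operatorname{err}(\eta)\le1$ and $j$ is a coordinate of local block $p$, it follows that

$$
\|\sigma\odot z\|_2\le C|z|,
\qquad
|\partial_jU(\theta(\eta,z))|\le C\sum_{a\ni p}(1+|z^a|). \tag{6}
$$

The second bound uses $\mathbb E\,\partial_jU(\theta^*)=0$ and the Lipschitz continuity of each $\nabla U_a$.

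We use the following Gaussian moment inequality (Pisier, 1986). For locally Lipschitz $F$ and $m\ge2$,

$$
\|F-\mathbb EF\|_{L^m}\le C\sqrt m\,\big\||\nabla F|\big\|_{L^m}. \tag{7}
$$

We also use Bernstein's inequality (Boucheron et al., 2013). If $\bar Y$ is an average of $N$ independent centered variables whose $L^m$ norms are at most $Cm$ for all $m\ge2$, then

$$
\mathbb P(|\bar Y|>t)\le2e^{-cN\min(t^2,t)},
\qquad
\|\bar Y\|_{L^m}\le C_mN^{-1/2}. \tag{8}
$$

**Lemma A.1.** *For fixed $v$ with $\|v\|_2\le C$, the variable $v^\top\nabla\hat{\mathcal L}(\eta^*)$ satisfies (8).*

*Proof.* This variable averages independent centered copies of $Y=\nabla U(\theta^*)^\top(v_\mu+v_\sigma\odot z)$. By (4) and (6),

$$
|\nabla_zY|\le C\|v_\mu+v_\sigma\odot z\|_2+|v_\sigma\odot\nabla U(\theta^*)|.
$$

Taking $v_\sigma=0$ and $v_\mu$ a coordinate vector in (7) shows that $\|\partial_iU(\theta^*)\|_{L^m}\le C\sqrt{m\Lambda_{ii}}$. For general $v$, Minkowski's inequality in $L^{m/2}$ then bounds the $L^m$ norm of the right side by $C\sqrt m\|v\|_2$. Applying (7) again gives $\|Y-\mathbb EY\|_{L^m}\le Cm\|v\|_2$. ∎

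### A.2 The inverse Hessian

Call $\{\eta\in\Omega:\sigma^\gamma=\sigma^{*\gamma}\}$ the *slice*. Let $g(\eta)$ be $\Lambda^{-1}\nabla\hat{\mathcal L}(\eta)$ with its $\sigma^\gamma$ entries removed. Let $J$ be $\Lambda^{-1}H$ with the corresponding rows and columns removed. We identify increments along the slice with vectors whose $\sigma^\gamma$ entries vanish.

**Lemma A.2.** *Fix $k\in[2,\infty]$. Then $\|J^{-1}\|_{k\to k}\le C_k$ if $1/k>\alpha$, and $\|J^{-1}\|_{k\to k}\le C_kP^{\alpha-1/k}$ if $1/k<\alpha$.*

*Proof.* Let $S$ be $H_{\lambda\lambda}$ rescaled to unit diagonal. The scaling factors are bounded above and below, and the spectrum of $S$ lies in $[l,\kappa l]$ for some $l\ge1/\kappa$. The generating function of the Chebyshev polynomials $T_r$ gives

$$
S^{-1}=\frac1{l\sqrt\kappa}\Big(I+2\sum_{r\ge1}q^rT_r(X)\Big),
\qquad
X=\frac{(\kappa+1)lI-2S}{(\kappa-1)l}.
$$

Each $T_r(X)$ has Euclidean operator norm at most one, and it vanishes between blocks at graph distance greater than $r$. By Cauchy–Schwarz, its absolute row sums are at most $C\min(b^r,P)^{1/2}$. Riesz–Thorin interpolation between $\ell^2$ and $\ell^\infty$ yields

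$$
\|H_{\lambda\lambda}^{-1}\|_{k\to k}\le C\sum_{r\ge0}q^r\min(b^r,P)^{1/2-1/k}.
$$

Since $qb^{1/2-1/k}=b^{\alpha-1/k}$, this sum obeys the two claimed bounds.

Now let $Jx=y$. By (4) and Hölder's inequality, $\|x\|_2\le C\|y\|_2\le CP^{1/2-1/k}\|y\|_k$. Thus $P^{1/k}|x^\gamma|\le C\|y\|_k$. The local equations are

$$
H_{\lambda\lambda}x^\lambda=y^\lambda-H_{\lambda\gamma}x^\gamma.
$$

The entries of $H_{\lambda\gamma}$ are bounded, so the right side has $\ell^k$ norm at most $C\|y\|_k$. The bound on $H_{\lambda\lambda}^{-1}$ completes the proof. ∎

### A.3 Quadratic growth of the DADVI objective

Let $\mathcal W_\omega$ be the event that, for every $a$, the empirical distribution of $z_1^a,\dots,z_N^a$ is within $2$-Wasserstein distance $\omega$ of the standard normal distribution.

Each such distance is an $N^{-1/2}$-Lipschitz function of $Z$. Its expectation tends to zero uniformly in $a$, because the dimensions are bounded (Fournier and Guillin, 2015). Gaussian concentration therefore gives

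$$
\mathbb P(\mathcal W_\omega^c)\le CPe^{-N\omega^2/8}\qquad\text{for }N\ge N(\omega). \tag{9}
$$

On $\mathcal W_\omega$ with $\omega\le1$, we have $N^{-1}\sum_n|z_n^a|^2\le C$ for all $a$.

Write $\hat u_a(\eta)$ and $\bar u_a(\eta)$ for the sample average and the expectation of $U_a(\theta(\eta,z)^a)$.

**Lemma A.3.** *For all sufficiently small $\omega$, the following holds on $\mathcal W_\omega$. If $\operatorname{err}(\eta)\le\omega$ and $\eta+h\in\Omega$, then*

$$
\hat{\mathcal L}(\eta+h)\ge\hat{\mathcal L}(\eta)+\nabla\hat{\mathcal L}(\eta)^\top h+\tfrac{c_0}{2}\|h\|_2^2. \tag{10}
$$

*If $\eta$ also lies on the slice, then the derivative of $g$ along the slice satisfies $\|\nabla g(\eta)-J\|_{k\to k}\le C\omega$ for $2\le k\le\infty$.*

*Proof.* For a function $F$, write $R_F(x;h)=F(x+h)-F(x)-\nabla F(x)^\top h$. Assumption 2 implies

$$
|R_{U_a}(t;y)-R_{U_a}(t';y')|\le\beta(|y|+|y'|)|y-y'|+\beta|t-t'||y'|^2.
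$$

On the coordinates of factor $a$, couple an empirical draw $z$ with a standard normal $z'$ so that $\mathbb E|z-z'|^2\le\omega^2$. For $\tau\in[0,1]$, substitute

$$
t=\theta(\eta,z),\quad t'=\theta(\eta^*,z'),\quad y=\theta(h,z),\quad y'=(1-\tau)\theta(h,z').
$$

Under this coupling,

$$
\|t-t'\|_{L^2}\le C\omega,\qquad
\|y-y'\|_{L^2}\le C(\omega+\tau)|h^a|,\qquad
\|y\|_{L^2}+\|y'\|_{L^4}\le C|h^a|.
$$

Cauchy–Schwarz now gives, for every $h$,

$$
|R_{\hat u_a}(\eta;h)-R_{\bar u_a}(\eta^*;(1-\tau)h)|\le C(\omega+\tau)|h^a|^2. \tag{11}
$$

Take $\tau=C_1\omega$, and note that

$$
\eta^*+(1-\tau)h=(1-\tau)(\eta+h)+\tau\Big[\eta^*-\frac{1-\tau}{\tau}(\eta-\eta^*)\Big].
$$

For a large enough constant $C_1\ge1$, the point in brackets has error at most $c_0$. Hence $\eta^*+(1-\tau)h\in\Omega$, by convexity of $\Omega$.

The remainder of $-\log$ at $\sigma_i$ with increment $s$ is $\chi(s/\sigma_i)$, where $\chi(x)=x-\log(1+x)$. This function increases away from zero in both directions. Since $(1-\tau)\sigma_i\le\sigma_i^*$, we have $\chi(s/\sigma_i)\ge\chi((1-\tau)s/\sigma_i^*)$.

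Sum these inequalities and (11). Using (3), (1), and $\nabla\mathcal L(\eta^*)=0$, we obtain

$$
R_{\hat{\mathcal L}}(\eta;h)
\ge\mathcal L(\eta^*+(1-\tau)h)-\mathcal L(\eta^*)-C\omega\|h\|_2^2
\ge\big(c_0(1-\tau)^2-C\omega\big)\|h\|_2^2.
$$

This proves (10) for small $\omega$.

Finally, take $\tau=0$ and let $h\to0$ in (11). This gives $\|\nabla^2\hat u_a(\eta)-\nabla^2\bar u_a(\eta^*)\|\le C\omega$. By (5), the local entropy Hessians also differ by at most $C\omega$. The last claim follows from (3). ∎

We now fix $k$. If $\alpha<0$, take $k=\infty$. If $\alpha>0$, take

$$
\alpha<1/k<\min\{1/2,\ 5\alpha/4\}. \tag{12}
$$

In both cases, $\|J^{-1}\|_{k\to k}\le C$. Fix $\omega<\min(c_0,1)$ small enough that Lemma A.3 applies and gives $\|I-J^{-1}\nabla g(\eta)\|_{k\to k}\le1/2$. By (9), $\mathcal W_\omega$ holds with high probability when $\Delta$ is small.

**Lemma A.4.** *On $\mathcal W_\omega$, suppose that $\tilde\eta$ lies on the slice and that $\|\tilde\eta-\eta^*\|_\infty+\|g(\tilde\eta)\|_k$ is below a sufficiently small constant. Then $\hat{\mathcal L}$ has a unique minimizer $\eta^\circ$ on the slice. It satisfies $g(\eta^\circ)=0$ and $\|\eta^\circ-\tilde\eta\|_\infty\le C\|g(\tilde\eta)\|_k$.*

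*Proof.* Consider increments $x$ along the slice with $\|x\|_k\le2\|J^{-1}g(\tilde\eta)\|_k$. Since $\|x\|_\infty\le\|x\|_k$, all of them satisfy $\operatorname{err}(\tilde\eta+x)\le\omega$. The map $x\mapsto x-J^{-1}g(\tilde\eta+x)$ is therefore a $1/2$-contraction of this ball into itself. Its fixed point gives a zero of $g$. By (10), this zero is the unique minimizer on the slice. ∎

### A.4 Optimizing with the global standard deviations fixed

We show that, with high probability, $\eta^\circ$ exists and

$$
\operatorname{err}(\eta^\circ)\le C\Delta. \tag{13}
$$

**The case $\alpha<0$.** Lemma A.1 and a union bound give $\|g(\eta^*)\|_\infty\le C\sqrt{\log P/N}$ with high probability. Lemma A.4 with $\tilde\eta=\eta^*$ proves (13).

**The case $\alpha>0$.** Define

$$
e=-J^{-1}g(\eta^*),
\qquad
\rho_a=|e^a|+\|\nabla^2\hat u_a(\eta^*)-\nabla^2\bar u_a(\eta^*)\|.
$$

The coordinate $e_j$ equals $-v^\top\nabla\hat{\mathcal L}(\eta^*)$, where $v$ is column $j$ of the inverse of the slice submatrix of $H$. Since $2c_0\|v\|_2^2\le v^\top Hv=v_j\le\|v\|_2$, Lemma A.1 applies to $e_j$. The entries of the Hessian difference also satisfy (8), because the single-draw Hessians are bounded by $C(1+|z^a|^2)$. A union bound and Markov's inequality give, with high probability,

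$$
\max_a\rho_a\le C\sqrt{\frac{\log P}{N}},
\qquad
\Big(\sum_a\rho_a^{2j}\Big)^{1/j}\le\frac{CP^{1/j}}N\quad\text{for }j\in\{k,2k\}. \tag{14}
$$

For any fixed integer $m\ge1/\alpha$, the average $N^{-1}\sum_n(1+|z_n^a|)^3$ has $2m$-th central moment at most $CN^{-m}$. Also $PN^{-m}\le\Delta^m$. Thus, with high probability, all these averages are bounded by a constant, and all the $\nabla^2\hat u_a$ are $C$-Lipschitz.

Assign each local entropy term to its singleton factor. For increments $x,x'$ along the slice that are small in $\|\cdot\|_\infty$, Taylor's theorem now gives

$$
\begin{gathered}
g(\eta^*+x')-g(\eta^*+x)-J(x'-x)=\Lambda^{-1}\sum_ar_a,\\
|r_a|\le C\big(\rho_a+|x^a|+|x'^a|\big)|x'^a-x^a|,
\end{gathered}
\tag{15}
$$

where $r_a$ is supported on the coordinates of factor $a$.

Take $x=0$ and $x'=e$. Then (3) and (14) give $\|g(\eta^*+e)\|_j\le CP^{1/j}/N$ for $j\in\{k,2k\}$. Put $w=-J^{-1}g(\eta^*+e)$. By (12), we have $1/(2k)<\alpha<1/k$, so the two parts of Lemma A.2 yield

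$$
\|w\|_k\le\frac{CP^{1/k}}N\le CP^{\alpha/4}\Delta,
\qquad
\|w\|_{2k}\le\frac{CP^\alpha}N\le C\Delta.
$$

Next take $x=e$ and $x'=e+w$ in (15). Since $N\ge P^\alpha$,

$$
\|g(\eta^*+e+w)\|_k
\le C\Big(\max_a\rho_a\,\|w\|_k+\|w\|_{2k}^2\Big)
\le C\Big(\sqrt{\log P}\,P^{-\alpha/4}\Delta+\Delta^2\Big)
\le C\Delta.
$$

We also have $\|e+w\|_\infty\le C\Delta$. Lemma A.4 with $\tilde\eta=\eta^*+e+w$ proves (13).

### A.5 Releasing the global standard deviations

If $d_\gamma=0$, the proof is complete. Otherwise, we show that with high probability

$$
|\nabla_{\sigma^\gamma}\hat{\mathcal L}(\eta^\circ)|\le C\sqrt P\,\Delta. \tag{16}
$$

Let $\mathcal G$ be the set of $Z\in\mathcal W_\omega$ for which $g$ has a zero $\eta^\circ(Z)$ on the slice satisfying (13). This zero is unique by (10). Both $\mathcal G$ and $\eta^\circ$ are invariant under permutations of the draws.

**Dependence of $\eta^\circ$ on the draws.** For $Z,Z'\in\mathcal G$, put $\eta'=\eta^\circ(Z')$ and $h=\eta^\circ(Z)-\eta'$. Apply (10) to $\hat{\mathcal L}(\cdot\mid Z)$ at $\eta'$. Optimality of $\eta^\circ(Z)$ and stationarity of $\eta'$ give the first line below, and (4) and (6) give the second:

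$$
\begin{aligned}
\tfrac{c_0}2\|h\|_2^2
&\le\big(\nabla\hat{\mathcal L}(\eta'\mid Z')-\nabla\hat{\mathcal L}(\eta'\mid Z)\big)^\top h\\
&\le\frac1N\sum_n|z_n-z_n'|\Big(C\|\theta(h,z_n)\|_2+\big|h_\sigma\odot\nabla U(\theta(\eta',z_n'))\big|\Big).
\end{aligned}
$$

The vector $h_\sigma$ has only local entries. By (6) and the second-moment bounds on $\mathcal W_\omega$, the expression in parentheses has mean square over $n$ at most $C\|h\|_2^2$. Cauchy–Schwarz gives

$$
\|\eta^\circ(Z)-\eta^\circ(Z')\|_2\le CN^{-1/2}|Z-Z'|. \tag{17}
$$

**The change in a global score.** Fix a global coordinate $i$, and define

$$
\Psi(\eta,z)=P^{-1/2}\big[\partial_iU(\theta(\eta,z))-\partial_iU(\theta(\eta^*,z))\big].
$$

Let $\eta,\eta'$ lie on the slice with errors at most $C\Delta$, and let $|z|\le R\sqrt P$ with $R\ge1$. Write $\ell_a=1+|(z^p)_{p\in a}|$, so that $\sum_a\ell_a^2\le CR^2P$. Assumption 2, (3), and (6) give

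$$
\begin{aligned}
|\Psi(\eta,z)-\Psi(\eta',z)|&\le CP^{-1/2}\sum_a\ell_a|\eta^a-\eta'^a|\le CR\|\eta-\eta'\|_2,\\
|v^\top\nabla_z\Psi(\eta,z)|&\le CP^{-1/2}\Delta\sum_a\ell_a|(\sigma^*\odot v)^a|\le CR\Delta|v|.
\end{aligned}
$$

Put $\Psi_n=\Psi(\eta^\circ(Z),z_n)$. By these bounds and (17), the function $\Psi_1-\Psi_2$ is $CR\Delta$-Lipschitz on

$$
\mathcal G_R=\mathcal G\cap\big\{\max(|z_1|,|z_2|)\le R\sqrt P\big\}.
$$

**Exchangeability.** Extend this function to all $Z$ with the same Lipschitz constant, and then antisymmetrize it under the exchange of $z_1$ and $z_2$. The result has mean zero and still equals $\Psi_1-\Psi_2$ on $\mathcal G_R$. By (7),

$$
\mathbb E\big[(\Psi_1-\Psi_2)^41_{\mathcal G_R}\big]\le C(R\Delta)^4.
$$

Since $\mathbb E|z|^8\le CP^4$, we have $\mathbb P(\mathcal G_R\setminus\mathcal G_{R-1})\le CR^{-8}$ for integers $R\ge1$. Applying Cauchy–Schwarz on each of these sets gives

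$$
\mathbb E\big[(\Psi_1-\Psi_2)^21_{\mathcal G}\big]\le C\Delta^2\sum_{R\ge1}R^{-2}\le C\Delta^2.
$$

The same bound holds for every pair of draws.

Stationarity in $\mu_i$ shows that $\bar\Psi:=N^{-1}\sum_n\Psi_n$ equals $-P^{-1/2}\partial_{\mu_i}\hat{\mathcal L}(\eta^*)$. The latter has second moment at most $C/N$ by Lemma A.1. Since

$$
\frac1N\sum_n\Psi_n^2=\bar\Psi^2+\frac1{2N^2}\sum_{n,n'}(\Psi_n-\Psi_{n'})^2,
$$

we obtain $\mathbb E[1_{\mathcal G}N^{-1}\sum_n\Psi_n^2]\le C\Delta^2$. Finally,

$$
P^{-1/2}\partial_{\sigma_i}\hat{\mathcal L}(\eta^\circ)
=P^{-1/2}\partial_{\sigma_i}\hat{\mathcal L}(\eta^*)+\frac1N\sum_nz_{ni}\Psi_n.
$$

On $\mathcal G$, both terms have second moment at most $C\Delta^2$, by Lemma A.1 and Cauchy–Schwarz respectively. Summing over global $i$ and applying Markov's inequality proves (16).

**Completing the proof.** All other entries of $\nabla\hat{\mathcal L}(\eta^\circ)$ vanish. Thus (10) and (16) give

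$$
\hat{\mathcal L}(\eta^\circ+h)-\hat{\mathcal L}(\eta^\circ)\ge\tfrac{c_0}2\|h\|_2^2-C\Delta\|h\|_2
\qquad\text{whenever }\eta^\circ+h\in\Omega.
$$

Every point at least as good as $\eta^\circ$ therefore lies in the ball $\|h\|_2\le C\Delta$. By (5) and (13), all points of this ball have error at most $C\Delta$, including in the global log standard deviations. For small $\Delta$, the ball is a compact subset of the interior of $\Omega$. A global minimizer thus exists, is stationary, and has error at most $C\Delta$. Applying (10) at that minimizer proves uniqueness. ∎

## Appendix B. Proof of Theorem 3

In this appendix, $z$ denotes a scalar standard normal variable. We use a small coupling $\tau>0$, which is fixed in Section B.3. Until then, constants do not depend on $\tau$.

### B.1 The model

Let $\ell=\lceil b\rceil$ and $P_r=\ell^{\lfloor r\log_\ell b\rfloor}$. Then $b^r/\ell\le P_r\le b^r$ and $P_{r+1}/P_r\in\{1,\ell\}$. Form a tree of depth $R$ with root $o$, in which each vertex at depth $r<R$ has $P_{r+1}/P_r$ children. Attach one further vertex to each leaf, and let $V$ be the set of attached vertices.

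Choose $R$ as large as possible while using at most $P/2$ vertices in total. Leave the remaining vertices isolated. Then $|V|=P_R\asymp b^R\asymp P$. Each vertex has at most $Cb^j$ descendants within $j$ levels. Summing over its ancestors gives $|B_r(p)|\le C\sum_{j\le r}b^{r-j}\le Mb^r$, which is Assumption 1.

Put $t=q/(1+q^2)$, so that $2t=(\kappa-1)/(\kappa+1)$, and let $\tau\le t$. Define a symmetric matrix $A$ with:

- ones on the diagonal;
- entries $-t\sqrt{P_r/P_{r+1}}$ on edges between depths $r$ and $r+1\le R$;
- entries $-\tau$ on edges meeting $V$;
- zeros elsewhere.

The block of $A$ between any two consecutive levels has operator norm at most $t$. Hence $\|A-I\|\le2t<1$.

Choose an odd, smooth, compactly supported function $f$ with $\mathbb Ef'(z)=0$ and $\mathbb Ef'''(z)=1$. Such a function exists because these expectations equal $\mathbb E[zf(z)]$ and $\mathbb E[(z^3-3z)f(z)]$, which are linearly independent functionals on odd test functions. Put $\phi(x)=f'(x)-xf(x)$, and let $\psi'=\phi$. Since $\phi$ is even, parity and integration by parts give

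$$
\mathbb E\phi(z)=\mathbb E[z\phi(z)]=\mathbb E\phi'(z)=\mathbb E[z\phi'(z)]=\mathbb E[z^2\phi'(z)]=0. \tag{18}
$$

For the fourth identity, note that $\mathbb E[z\phi'(z)]=\mathbb E\phi''(z)=-2\mathbb Ef'(z)$.

Our model is

$$
U(\lambda)=\tfrac12\lambda^\top A\lambda+\tau\sum_{v\in V}\psi(\lambda_v).
$$

For small $\tau$, we have $\nabla^2U\succeq cI$, and Assumptions 2 and 3 hold. By (18), the exact optimum is $\mu^*=0$, $\sigma^*=1$, and $H=\operatorname{diag}(A,2I)$. After rescaling to unit diagonal, its condition number is at most $(1+2t)/(1-2t)=\kappa$. This verifies Assumption 4.

### B.2 Amplification at the root

By symmetry, $(A^{-1})_{ov}$ depends only on the depth of $v$. Define $\Gamma=\sum_{v\in V}(A^{-1})_{ov}$. For a vertex $v$ at depth $r\le R$, put $y_r=\sqrt{P_r}(A^{-1})_{ov}$.

If $\tau=0$, these numbers solve

$$
y_0-ty_1=1,\qquad y_r=t(y_{r-1}+y_{r+1})\quad(1\le r\le R),\qquad y_{R+1}=0.
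$$

Since $t(q+q^{-1})=1$, the solution is $y_r=K(q^r-q^{2R+2-r})$ with $K\ge1$. In particular, $y_R\ge(1-q^2)q^R$.

The series $A^{-1}=\sum_j(I-A)^j$ is entrywise nondecreasing in $\tau$, so this bound persists for $\tau>0$. The value of $(A^{-1})_{ov}$ at an attached vertex is $\tau$ times its value at the parent. Therefore

$$
\Gamma=\tau\sqrt{P_R}\,y_R\ge c\tau\,b^{R/2}q^R\ge c\tau P^\alpha. \tag{19}
$$

### B.3 The bias at the attached vertices

For each vertex $v$, let $\bar z_v$ and $\nu_v^2$ be the sample mean and variance of its $N\ge2$ draws, with divisor $N$. Define

$$
\zeta_{nv}=\frac{z_{nv}-\bar z_v}{\nu_v},
\qquad
\hat\Sigma_{uv}=\frac1N\sum_n\zeta_{nu}\zeta_{nv},
\qquad
\langle\chi\rangle_v=\frac1N\sum_n\chi(\zeta_{nv}).
$$

The quantity $N^{-1}\sum_n(\zeta_{nv}-z_{nv})^2=\bar z_v^2+(\nu_v-1)^2$ has expectation at most $C/N$. The four functions below are Lipschitz and, by (18), centered under the normal distribution. Hence

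$$
\mathbb E\langle\chi\rangle_v^2\le C/N
\qquad\text{for }\chi\in\{\phi,\ x\phi,\ \phi',\ x\phi'\}. \tag{20}
$$

For $N\ge4$, the variable $\zeta=\zeta_{1v}$ is a scaled coordinate of a uniform point on a sphere. Its density is proportional to $(1-x^2/(N-1))^{(N-4)/2}$ on $x^2<N-1$. Integration by parts gives

$$
(N-1)\,\mathbb E\phi(\zeta)=\mathbb E\big[\zeta^2f'(\zeta)-\zeta f(\zeta)\big].
$$

As $N\to\infty$, the right side tends to $\mathbb E[(z^2-1)f'(z)]=\mathbb Ef'''(z)=1$. Thus, for some constant $N_1$,

$$
\mathbb E\langle\phi\rangle_v\ge\frac1{2N}\qquad\text{for }N\ge N_1. \tag{21}
$$

We next show that optimization does not remove this bias. Change variables to $m_v=\mu_v+\sigma_v\bar z_v$ and $s_v=\sigma_v\nu_v$. Up to a constant, the DADVI objective is

$$
\tfrac12m^\top Am+\tfrac12s^\top(A\odot\hat\Sigma)s-\sum_v\log s_v
+\frac\tau N\sum_{v\in V}\sum_n\psi(m_v+s_v\zeta_{nv}). \tag{22}
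$$

The standardized draws have sample mean zero and sample variance one, and $\nabla^2U\succeq cI$. Hence (22) is $c$-strongly convex, even without its logarithmic terms. It has a unique minimizer $(\hat m,\hat s)$.

When $\tau=0$, the minimizer is $(0,s^0)$, where $s_v^0=1$ on $V$ and $s^0$ does not depend on the draws at $V$. Its stationarity equations give $(s^0)^\top(A|_{\tau=0}\odot\hat\Sigma)s^0=P$, so $|s^0|^2\le CP$.

For $\tau>0$, evaluate the gradient of (22) at $(0,s^0)$. Its only nonzero entries are

$$
\tau\langle\phi\rangle_v,\qquad
\tau\big(\langle x\phi\rangle_v-\hat\Sigma_{uv}s_u^0\big),\qquad
-\tau\hat\Sigma_{uv},
$$

in the coordinates $m_v$, $s_v$ and $s_u$ respectively, where $v\in V$ and $u$ is its parent. Given the draws outside $V$, spherical symmetry shows that $\hat\Sigma_{uv}^2$ has mean $1/(N-1)$. Together with (20) and strong convexity, this gives

$$
\mathbb E\big(|\hat m|^2+|\hat s-s^0|^2\big)\le C\tau^2P/N. \tag{23}
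$$

For $v\in V$, let $F_v=N^{-1}\sum_n\phi(\hat m_v+\hat s_v\zeta_{nv})$, and let $\bar F$ be the average of $F_v$ over $V$. Stationarity of (22) in $m$ gives

$$
\hat m_o=-\tau\Gamma\bar F. \tag{24}
$$

By Taylor's theorem,

$$
|F_v-\langle\phi\rangle_v|
\le|\hat m_v||\langle\phi'\rangle_v|+|\hat s_v-1||\langle x\phi'\rangle_v|
+C\big(\hat m_v^2+(\hat s_v-1)^2\big).
$$

Let $Y$ be the average of $\langle\phi\rangle_v$ over $V$. Since $|V|\asymp P$, the bounds (20) and (23) imply $\mathbb E|\bar F-Y|\le C\tau/N$. We now fix $\tau$ small enough that $|\bar F-Y|\le1/(12N)$ with probability at least $0.9$.

The variables $\langle\phi\rangle_v$ are independent, so $\operatorname{Var}Y\le C/(NP)$. By (21) and Chebyshev's inequality, there is $c_1>0$ such that $Y\ge1/(3N)$ with probability at least $0.9$ whenever $N_1\le N\le c_1P$. Combining these events with (19) and (24), we find a constant $c_2>0$ such that

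$$
\mathbb P\big(|\hat m_o|\ge c_2P^\alpha/N\big)\ge0.8
\qquad\text{for }N_1\le N\le c_1P. \tag{25}
$$

### B.4 Completing the proof

If $\operatorname{err}(\hat\eta)\le\delta\le1/2$, then every $\hat\sigma_v$ lies in $[1/2,2]$.

First suppose that $N\le\frac14\delta^{-2}\log P$. At an isolated vertex we have $\hat m_v=0$, so $\hat\mu_v=-\hat\sigma_v\bar z_v$. Accuracy $\delta$ therefore requires $\sqrt N|\bar z_v|\le2\delta\sqrt N\le\sqrt{\log P}$ at each of at least $P/2$ isolated vertices. The probability of this event is at most

$$
\big(1-\mathbb P(|z|>\sqrt{\log P})\big)^{P/2},
$$

which tends to zero as $P\to\infty$.

Otherwise,

$$
\tfrac14\delta^{-2}\log P<N\le c\big(\delta^{-2}\log P+\delta^{-1}P^\alpha\big).
$$

Take $c\le1/8$. These inequalities force $\delta^{-1}\log P\le P^\alpha$, and hence

$$
\log P\le N\le2c\,\delta^{-1}P^\alpha\le P^{2\alpha}.
$$

Since $\alpha<1/2$, the bound (25) applies for all large $P$. With probability at least $0.8$, it gives $|\hat m_o|\ge c_2\delta/(2c)$, which exceeds $3\delta$ if $c<c_2/6$.

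On the other hand, accuracy $\delta$ implies $|\hat m_o|\le\delta+2|\bar z_o|$, and $\mathbb P(|\bar z_o|>\delta)\le1/(N\delta^2)\le4/\log P$. The probability of accuracy $\delta$ is thus at most $0.2+4/\log P$.

In both cases, this probability is at most $1/4$ once $P\ge P_0$, uniformly in $\delta$ and $N$. ∎
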